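# STOCHASTIC APPROXIMATION WITH INPUT PERTURBATION FOR FUNCTIONS INCREASING ALONG RAYS: A NOISE THRESHOLD AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

*The minimum point of a bounded, possibly discontinuous function is estimated from noisy values. The function increases along rays from this point at a rate bounded below away from it, and the noise is independent of the current test perturbation. A recursive algorithm with one measurement per step and no tuning parameters is proved strongly consistent under a series condition on the realized noise that involves no moments. On the class of noises bounded by a given nondecreasing sequence, it is consistent if any algorithm is. For quadratic increase with a small enough constant and noise with bounded second moments, a second algorithm and a lower bound determine the minimax number of measurements on a ball of fixed dimension $n\ge2$. The result holds up to a squared logarithm for every concave modulus of continuity. Without continuity the minimax exponent of the error is $1/6$.*

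## 1. INTRODUCTION

In [1] Granichin showed that a random test perturbation makes it possible to find the minimum point $\theta_*$ of a function $B$ when the observation noise is neither centered nor weakly dependent. His Theorem 1 gives convergence with probability 1 if $B$ is twice continuously differentiable, $\langle\nabla B(x),x-\theta_*\rangle\ge L|x-\theta_*|^2$, and the second moments of the noise are bounded.

For smooth functions the theory has since been developed in detail. The optimal order of accuracy was found in [2]; for smoothness two it is $t^{-1/4}$. In [3, 4] it was obtained under arbitrary noise with bounded second moments. The sharp dependence on dimension for higher smoothness is established in [5, 6], and stability without projection is studied in [7]. In [8] the variance may grow if the gains are chosen accordingly.

Nonsmooth convex functions are treated in [9, 10]. In [10] the noise may have only a moment of order greater than one, but it must be centered up to a small error. Smoothing of discontinuous functions is studied in [11], and unimodal functions of one variable in [12]. Lee and Valiant [13] minimize measurable star-convex functions from essentially exact values. Theirs is the closest work as regards the class of functions.

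The present paper removes both the smoothness and the moment condition from the theorem of [1], for noise independent of the current perturbation. Section 2 gives the algorithm and the threshold for the admissible noise, and Section 3 gives an example. Section 4 determines how much accuracy is lost without smoothness. To our knowledge, neither an algorithm attaining this threshold without knowledge of the noise nor the dependence of the minimax rate on the modulus of continuity was previously known. The proofs are in the Appendix.

## 2. THE BASIC RESULT

At the instants $t=1,2,\dots$ we choose points $x_t\in\Theta\subset\mathbb R^n$ and observe $Y_t=B(x_t)+\xi_t$. Let $U$ be the closed unit ball. We impose three conditions.

**1.** The known set $\Theta$ is convex and compact, $U\subset\Theta\subset RU$, and $\theta_*\in\Theta$. The function $B$ is Borel and bounded on $\Theta$.

**2.** There is a continuous nondecreasing function $\mu$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that for all $x\in\Theta$ and $0<\lambda<1$,

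$$B(x)-B(x_\lambda)\ge(1-\lambda)\,\mu(\lambda|x-\theta_*|),\qquad x_\lambda=\theta_*+\lambda(x-\theta_*).\tag{1}$$

**3.** The random numbers drawn for the $t$-th measurement are independent of the collection formed by $\xi_1,\dots,\xi_t$ and all earlier draws.

The inclusions in condition 1 are obtained by translation and scaling within the affine hull of $\Theta$. The gradient inequality of [1] implies (1) with $\mu(r)=Lr^2$, $r\ge0$: integration bounds the left side below by $L(1-\lambda^2)|x-\theta_*|^2/2$. Condition 3 allows the noise to be chosen by an opponent who knows the entire past.

The algorithm passes each observation through a bounded increasing function $h_t$ built from earlier observations. For integers $j\ge0$ put

$$S_{t,j}=\sum_{2^j\le s\le t}\frac{2^j}{4^j+Y_s^2},\qquad W_t=\sum_{j\ge0}2^{-j-1}e^{S_{t,j}},$$

$$h_t(y)=\frac1{W_{t-1}}\sum_{j:\,2^j\le t}2^{-j-1}e^{S_{t-1,j}}\arctan(2^{-j}y).\tag{2}$$

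The gains are computed from the slopes $g_t=h_t'(Y_t)\in(0,1]$:

$$b_t=\frac1t\Big(1+\sum_{s<t}g_s\Big),\qquad a_t=\frac{b_t}{b_1^2+\dots+b_t^2},\qquad \Gamma_t=2+\sum_{s<t}a_sg_s.\tag{3}$$

Draw independently $w_t$, uniform in $U$, and $v_t$, uniform in $[1/2,1]$. Let $P_\Theta$ be the projector on $\Theta$. Starting from any $\theta_0\in\Theta$, put

$$\delta_t=\Gamma_t^{-v_t},\qquad x_t=\frac{\theta_{t-1}+\delta_tw_t}{1+\delta_t},\qquad \theta_t=P_\Theta\Big(\theta_{t-1}-\frac{a_t}{\Gamma_t\delta_t}\,h_t(Y_t)\,w_t\Big).\tag{4}$$

We measure the realized noise by

$$Q_t=\sup_{z\ge1}\frac{N_t(z)}{zt},\qquad N_t(z)=\#\{s\le t:|\xi_s|\le z\}.$$

**THEOREM 1.** *Under conditions 1–3, the estimates (4) converge to $\theta_*$ almost surely on the event*

$$\sum_{t=1}^\infty Q_t^2=\infty.\tag{5}$$

**THEOREM 2.** *Let $1\le z_1\le z_2\le\dots$ and $\sum z_t^{-2}<\infty$. There are independent symmetric noises with $|\xi_t|\le z_t$, and hence $Q_t\ge1/z_t$, under which no algorithm is consistent, even in probability, for all the functions $B(x)=|x-\theta_*|^2$, $\theta_*\in\Theta$.*

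Thus (5) cannot be replaced by any nonincreasing square-summable lower bound on $Q_t$. For nondecreasing $z_t\ge1$, the class of noises $|\xi_t|\le z_t$ satisfying condition 3 admits a consistent algorithm if and only if $\sum z_t^{-2}=\infty$. In that case (4) is such an algorithm.

Algorithm (4) uses no information on $\mu$, on the bound for $B$, or on the noise. It measures only inside $\Theta$. Apart from the projection, a step takes $O(n+\ln t)$ operations, since the tail of $W_t$ is geometric.

Nonlinear transformation of observations is a standard device of robust identification [14]. The mixture (2) uses exponential weights [15]. Probing at widely separated scales is an idea of [13]. Theorem 2 adapts the classical argument of [16] to sequential designs.

*Remark.* In [1] the noise is only required to be uncorrelated with the perturbation. This must be understood conditionally on the past. Indeed, take $B(x)=x^2$ on $[-1,1]$, $w_t=\pm1$, and $\xi_t=\eta\delta_tw_t$, where $\eta$ is a single independent fair sign. All correlations vanish, but the recursion of [1] converges to $-\eta/2$.

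Condition 3 is stronger than conditional uncorrelatedness, but it is needed only to remove the moments. Suppose instead that $(w_t,v_t)$ is independent of the past up to time $t-1$, that $\xi_tw_t/\delta_t$ has conditional mean zero given this past, and that $\sup_t\mathrm E\xi_t^2<\infty$. Then, under conditions 1 and 2, recursion (4) with $\delta_t=(t+1)^{-v_t/4}$ and the step $Y_tw_t/(t\delta_t)$ is strongly consistent. This is also proved in the Appendix.

## 3. EXAMPLE

Suppose that the loss in tuning a device includes a fixed penalty for each violated tolerance $d_i\ge0$:

$$B(x)=\sum_{i=1}^n|x^{(i)}-\theta_*^{(i)}|^\beta+\sum_{i=1}^n\mathbf 1\{|x^{(i)}-\theta_*^{(i)}|>d_i\},\qquad0<\beta<1.$$

In general this function is neither continuous nor quasiconvex. Since $1-\lambda^\beta\ge\beta(1-\lambda)$, it satisfies (1) with $\mu(r)=\beta r^\beta$. Under condition 3, algorithm (4) is strongly consistent for each of the following noises.

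(a) *The laws of the $\xi_t$ form a tight family.* This includes bounded second moments and arbitrarily dependent Cauchy variables. If $\sup_t\mathrm P(|\xi_t|>z)\le\alpha$, then Markov's inequality gives $\mathrm P(N_t(z)\ge t/2)\ge1-2\alpha$. Hence $Q_t\ge1/(2z)$ infinitely often with probability at least $1-2\alpha$, and $\alpha$ is arbitrary.

(b) *For some $z\ge1$ and $c>0$, we have $N_t(z)\ge c\sqrt t$ infinitely often.* The noise may be of any size at the other instants, and the quiet instants are unknown. For every such $t$, the sum of $Q_s^2$ over $t\le s\le2t$ is at least $c^2/(4z^2)$.

(c) *Almost surely $\xi_t=O(\sqrt{t\ln t})$.* This includes a centered random walk with steps of finite variance. By Theorem 2, no algorithm withstands all noises bounded by $\sqrt t\,\ln(t+2)$.

## 4. ACCURACY OF IDENTIFICATION WITHOUT SMOOTHNESS

Let $\omega:(0,\infty)\to(0,1]$ be a known nondecreasing concave function, and suppose that

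$$0\le B\le1,\qquad|B(x)-B(x')|\le\omega(|x-x'|)\quad(x\ne x').\tag{6}$$

The choice $\omega\equiv1$ imposes no continuity. Define $M=M(\varepsilon)>0$ as the root of

$$\omega(e^{-M})=\varepsilon M.\tag{7}$$

Monotonicity of $\omega$ and the inequality $\omega(s)\ge\omega(1)\min(s,1)$ give

$$M(\varepsilon)\le\frac1\varepsilon,\qquad M(\varepsilon)\le M(\varepsilon/c)\le cM(\varepsilon)\ \ (c\ge1),\qquad\liminf_{\varepsilon\to0}\frac{M(\varepsilon)}{\ln(1/\varepsilon)}\ge1.\tag{8}$$

We claim no rate for (4). Instead we use the same perturbation inside the shallow-cut ellipsoid method [17]. As in [13], cuts are sought at random probe points. Measurements are allocated among the probes by Levin's work investment rule (see [18]).

Let $X(x,s,u)=(x+e^{-s}u)/(1+e^{-s})$, and let $p$ be the probability density on $U$ proportional to $1-|u|^2$. Given $\varepsilon,\alpha\in(0,1/2)$, set

$$m=2M(\varepsilon),\quad m_0=M(\varepsilon)+\ln\frac{2R}\varepsilon,\quad\tau=\frac1{8n},\quad\rho=\frac{\varepsilon e^{-m_0-m}}{2(n+2)},$$

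$$I=1+\Big\lceil24n^2\ln\frac{2R^2}\rho\Big\rceil,\quad I_0=\Big\lceil\ln\frac{2I}\alpha\Big\rceil,\quad J=\Big\lceil\log_2\frac{5n^2}\varepsilon\Big\rceil,\quad\Lambda_N=\ln\frac{16(n+1)II_02^JN^2}\alpha.$$

The algorithm maintains an ellipsoid $z+DU$, initially $RU$.

A *series* at a probe $y\in\tau U$ with tolerance $\eta$ consists of measurements at the points $X(z+D(y+\tau w_t),s_t,u_t)$. Here $w_t$ is uniform in $U$, $s_t$ is uniform in $[m_0,m_0+m]$, $u_t$ has density $p$, and all draws are independent. The series ends at the first length $N\ge1$ for which

$$N^2\eta^2\ge1800\,n^4(n+1)\Lambda_N\sum(2+|Y_t|)^2,\tag{9}$$

the sum being taken over the series. It returns $(\hat d,\hat c)=N^{-1}\sum Y_t\Phi(w_t)\in\mathbb R^n\times\mathbb R$, where

$$\Phi(w)=(n+2)\Big(\frac w\tau,\ \frac{\langle w,y\rangle}\tau+\frac{(n+2)|w|^2-n}2\Big).$$

Each *round* proceeds as follows.

1. If $z+2\tau DU\not\subset\Theta$, take a unit vector $\nu$ such that $\langle\nu,v\rangle\le2\tau$ whenever $z+Dv\in\Theta$. It exists by separation. Go to step 3.
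2. Otherwise, for each $j=0,\dots,J$ draw $2^jI_0$ independent probes $y$, with $y/\tau$ of density $p$, and assign them the tolerance $\eta=2^j\varepsilon$. Then run a series at every probe. If some series gives $\hat d\ne0$ and $|\hat d|/(2n)-\hat c\ge4\eta$, put $\nu=\hat d/|\hat d|$. If none does, stop and output $\hat\theta=z$.
3. Replace the ellipsoid by

$$\Big\{z+Dv:\ |v|^2+\frac1{3n}\big(\langle\nu,v\rangle+1\big)\Big(\langle\nu,v\rangle-\frac1{2n}\Big)\le1\Big\}.\tag{10}$$

After $I$ replacements, stop and output $0$.

**THEOREM 3.** *Let conditions 1–3 and (6) hold. With probability at least $1-\alpha$, both of the following statements are true.*

*(a) If the algorithm stops, then $\mu(|\hat\theta-\theta_*|-\varepsilon)\le250n\varepsilon$.*

*(b) For every $t$, the algorithm makes a $t$-th measurement only if*

$$t\le Cn^7\sigma_t^2\,\varepsilon^{-2}\big(M(\varepsilon)+\ell_t\big)\ell_t^2.\tag{11}$$

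*Here $\sigma_t^2=1+t^{-1}\sum_{s\le t}\xi_s^2$, $\ell_t=\ln(nRt/(\varepsilon\alpha))$, and $C$ is an absolute constant.*

The factor $M(\varepsilon)$ cannot be avoided.

**THEOREM 4.** *Let $n\ge2$, $\Theta=U$, and $0<L\le\omega(1)/4$, and let the noises be independent centered normal variables of variance $\sigma^2\ge1$. Suppose that an algorithm makes at most $T$ measurements and attains $\mathrm P(|\hat\theta-\theta_*|<r)\ge4/5$ for every Borel $B$ satisfying (6) and (1) with $\mu(s)=Ls^2$. If $r<r_0(L,\omega)$, then*

$$T\ge c\,\sigma^2\,\frac{M(Lr^2)}{(Lr^2)^2}$$

*with an absolute constant $c>0$.*

For the class of functions in Theorem 4, let $T(r)$ be the least number of measurements that gives this accuracy under all noises with condition 3 and $\mathrm E\xi_t^2\le1$. Apply Theorem 3 with $\varepsilon=Lr^2/(1000n)$ and $\alpha=1/10$, using $\mathrm P(\sigma_t^2>20)\le1/10$ and (8). For small $r$ we obtain

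$$c_1r^{-4}M(r^2)\le T(r)\le c_2r^{-4}M(r^2)\ln^2(1/r),\tag{12}$$

where $c_1,c_2>0$ depend on $n,L,\omega$. Three cases are shown below.

| Modulus $\omega(s)$ near zero | Order of $r^{-4}M(r^2)$ |
|---|---|
| $s^\beta$, $0<\beta\le1$ | $r^{-4}\ln(1/r)$ |
| $(\ln(1/s))^{-\beta}$, $\beta>0$ | $r^{-4-2/(1+\beta)}$ |
| $1$ (no continuity) | $r^{-6}$ |

Hölder continuity therefore preserves the exponent $1/4$ of the smooth case, although a logarithm is necessarily lost. Without continuity the minimax exponent is $1/6$. We have not closed the logarithmic gap in (12) or optimized the power of $n$ in (11). For convex functions much smaller powers are known [10].

**COROLLARY.** *Let conditions 1–3 hold with $\mu(r)=Lr^2$, and let $0\le B\le1$ and $\sup_t\mathrm E\xi_t^2<\infty$. There are estimates, using neither $L$ nor the noise level, such that $|\hat\theta_t-\theta_*|=O(t^{-1/6}\ln t)$ with probability 1.*

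To see this, divide time into blocks of length $2^k$. In block $k$, for large $k$, run the algorithm with $\omega\equiv1$, $\alpha=2^{-k}$, and $\varepsilon=k^22^{-k/3}$. Always report the output of the last completed block.

By the Borel–Cantelli lemma, in all but finitely many blocks the conclusions of Theorem 3 hold and the mean square of the noise is at most $k^2$. The right side of (11) at $t=2^k$ is then $O(2^kk^{-2})$. So the algorithm stops within the block, with error $O(k2^{-k/6})$.

## APPENDIX

For a bounded Borel function $f$ on $\Theta$, extended by zero, and numbers $m_0,m>0$, put

$$F(x,s)=\int f(X(x,s,u))p(u)\,du,\qquad\tilde f(x)=\frac1m\int_{m_0}^{m_0+m}F(x,s)\,ds.$$

**LEMMA 1.** *The function $\tilde f$ is continuously differentiable. For independent $w$ and $s$, uniform in $U$ and in $[m_0,m_0+m]$,*

$$\nabla\tilde f(x)=(n+2)\,\mathrm E\big[e^sf(X(x,s,w))\,w\big].\tag{A.1}$$

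*Suppose that $f$ satisfies (1) and that $|f(x)-f(x')|\le\Omega$ for points of $\Theta$ with $|x-x'|\le2Re^{-m_0}$. Then for $x\in\Theta$,*

$$\langle\nabla\tilde f(x),x-\theta_*\rangle\ge\tfrac12\mu\big(|x-\theta_*|-2Re^{-m_0}\big)-\Omega/m.\tag{A.2}$$

**Proof.** As a function of $x$, $F$ is the convolution of a bounded function with a rescaling of $p$. The density $p$ is Lipschitz with compact support, and $-\nabla p(u)=(n+2)u/\mathrm{vol}\,U$ inside $U$. Differentiating the convolution and averaging over $s$ gives the first assertion.

Let $\lambda=e^{-h}$ with $h>0$, and let $\delta=e^{-s}\le1$. Direct substitution gives

$$X(x_\lambda,s+h,u)-\theta_*=\lambda'\big(X(x,s,u)-\theta_*\big),\qquad\lambda'=\frac{\lambda(1+\delta)}{1+\lambda\delta}.$$

Here $\lambda'\ge\lambda$ and $1-\lambda'\ge(1-\lambda)/2$. For $s\ge m_0$, the points $X(x,s,u)$ lie on one segment in $\Theta$ that starts at $x$ and has length at most $2Re^{-m_0}$. Hence (1) yields

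$$F(x,s)-F(x_\lambda,s+h)\ge\tfrac12(1-\lambda)\,\mu\big(\lambda(|x-\theta_*|-2Re^{-m_0})\big).$$

Average this over $s\in[m_0,m_0+m]$. The average of $F(x_\lambda,s+h)$ equals

$$\tilde f(x_\lambda)+\frac1m\int_0^h\big[F(x_\lambda,m_0+m+s)-F(x_\lambda,m_0+s)\big]ds\ \ge\ \tilde f(x_\lambda)-\frac{h\Omega}m.$$

Dividing the resulting inequality by $h$ and letting $h\to0$ gives (A.2). ∎

**LEMMA 2.** *Let $\theta_t=P_\Theta(\theta_{t-1}-\zeta_t)$, where $\zeta_t$ is adapted to a filtration $\mathcal F_t$ and $\sum\mathrm E|\zeta_t|^2<\infty$. Put $r_t=|\theta_t-\theta_*|$, and suppose that*

$$\langle\mathrm E(\zeta_t\mid\mathcal F_{t-1}),\theta_{t-1}-\theta_*\rangle\ge\gamma_t\big[\mu(r_{t-1}-\varepsilon_t)-\varepsilon_t\big]$$

*with random $\gamma_t,\varepsilon_t\ge0$. Then $r_t\to0$ almost surely on the event $\{\sum\gamma_t=\infty,\ \varepsilon_t\to0\}$.*

**Proof.** Since projection does not increase distances,

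$$r_t^2\le r_{t-1}^2-2\gamma_t[\mu(r_{t-1}-\varepsilon_t)-\varepsilon_t]+\chi_t,$$

where $\chi_t=|\zeta_t|^2-2\langle\zeta_t-\mathrm E(\zeta_t\mid\mathcal F_{t-1}),\theta_{t-1}-\theta_*\rangle$. The inner products are the increments of a martingale bounded in $L^2$. Thus, almost surely, $\sum\chi_t$ converges and $\zeta_t\to0$.

Fix $r>0$ and work on the stated event. For large $t$, the inequality $r_{t-1}>r$ implies

$$r_t^2\le r_{t-1}^2-\gamma_t\mu(r/2)+\chi_t.$$

Since $\sum\gamma_t=\infty$, we have $r_t\le r$ infinitely often. If $t$ is large and $r_t>r$, let $s<t$ be the last instant with $r_s\le r$. Then

$$r_t^2\le(r+|\zeta_{s+1}|)^2+\sum_{i=s+2}^t\chi_i.$$

As $s\to\infty$ with $t$, we get $\limsup r_t\le r$. ∎

**Proof of Theorem 1.** Put $H=\sup|B|$. The logarithm of $2^j/(4^j+y^2)$ is 1-Lipschitz in $y$. Consequently,

$$e^{-H}h_t'(y)\le h_t'(y')\le e^Hh_t'(y)\qquad\text{if }|y-y'|\le H.\tag{A.3}$$

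*The gains.* Write $G_t=tb_t$ and $A_t=b_1^2+\dots+b_t^2$, so that $G_1=A_1=1$. For every realization,

$$\sum_ta_t^2\le1+\sum_{t\ge2}(A_{t-1}^{-1}-A_t^{-1})\le2.\tag{A.4}$$

We show that (5) implies

$$\Gamma_t\to\infty,\qquad\sum_ta_tg_t/\Gamma_t=\infty.\tag{A.5}$$

Since $e^x\le1+2x$ on $[0,1]$, we have $W_t\le(1+2g_t)W_{t-1}$. As $W_0=1$, it follows that

$$S_{t,j}-(j+1)\ln2\le\ln W_t\le2G_t.$$

For $1\le z\le t$, choose $j$ with $z\le2^j<2z$. Each $s\in[2^j,t]$ with $|\xi_s|\le z$ contributes at least $e^{-H}/(4z)$ to $S_{t,j}$. Therefore

$$N_t(z)/z\le2+4e^H(2G_t+\ln4t).$$

This inequality is trivial for $z>t$. Hence $Q_t\le8e^Hb_t+O(t^{-1}\ln4t)$, and (5) gives $A_t\to\infty$.

Put $c_t=1/(tA_t)$. Then $a_t=c_tG_t$, $G_{t+1}^2-G_t^2\le3G_tg_t$, and $c_{t-1}-c_t\ge1/(t^2A_t)$. Summation by parts gives

$$3\sum_{t=1}^Ta_tg_t\ge\sum_{t=1}^Tc_t(G_{t+1}^2-G_t^2)\ge-1+\sum_{t=2}^TG_t^2(c_{t-1}-c_t)\ge-1+\sum_{t=2}^T\frac{b_t^2}{A_t}.$$

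By the Abel–Dini theorem, a divergent positive series remains divergent when its terms are divided by its partial sums. Applying this first to $\sum b_t^2$ and then to $\sum a_tg_t$ proves (A.5).

*The mean step.* Let $\mathcal F_{t-1}$ be generated by $\xi_1,\dots,\xi_t$ and the draws for measurements $1,\dots,t-1$. The quantities $h_t$, $a_t$, $\Gamma_t$, and $\kappa_t=h_t'(\xi_t)$ are $\mathcal F_{t-1}$-measurable.

By (A.3), the function $f_t(x)=h_t(B(x)+\xi_t)$ satisfies (1) with $e^{-H}\kappa_t\mu$ in place of $\mu$. Its oscillation on $\Theta$ is at most $2He^H\kappa_t$.

Let $\zeta_t$ be the step in (4). Since $\Gamma_t\delta_t\ge1$ and $|h_t|\le2$, we have $|\zeta_t|\le2a_t$. So $\sum\mathrm E|\zeta_t|^2<\infty$ by (A.4). Condition 3 and (A.1), with $m_0=m=\frac12\ln\Gamma_t$, give

$$\mathrm E(\zeta_t\mid\mathcal F_{t-1})=\frac{a_t}{(n+2)\Gamma_t}\nabla\tilde f_t(\theta_{t-1}).$$

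By (A.2), the hypothesis of Lemma 2 holds with

$$\gamma_t=\frac{e^{-H}a_t\kappa_t}{2(n+2)\Gamma_t},\qquad\varepsilon_t=\frac{2R}{\sqrt{\Gamma_t}}+\frac{8He^{2H}}{\ln\Gamma_t}.$$

Finally, $\kappa_t\ge e^{-H}g_t$. Hence (A.5) gives $\sum\gamma_t=\infty$ and $\varepsilon_t\to0$. ∎

For the linear recursion in the Remark, use the filtration of the past described there and apply Lemma 1 to $B$ with $m_0=m=\frac18\ln(t+1)$. The noise drops out of the conditional mean of the step, and $\mathrm E|\zeta_t|^2=O(t^{-3/2})$. Lemma 2 applies with $\gamma_t=1/(2(n+2)t)$ and $\varepsilon_t=O(1/\ln(t+1))$.

**Proof of Theorem 2.** Take $B_0(x)=|x|^2$ and $B_1(x)=|x-\theta'|^2$, where $|\theta'|=1/(6R)$. Then $|B_0-B_1|\le1/2$ on $\Theta$. Let $\xi_t$ have density $\varphi_t^2$, where

$$\varphi_t(y)=z_t^{-1/2}\cos\frac{\pi y}{2z_t}\,\mathbf 1\{|y|\le z_t\}.$$

For $|h|\le1/2$,

$$\int\varphi_t(y)\varphi_t(y-h)\,dy\ge1-\frac{h^2}2\int(\varphi_t')^2=1-\frac{\pi^2h^2}{8z_t^2}\ge1-\frac1{2z_t^2}.$$

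Condition on the random numbers of the algorithm and integrate successively over $Y_T,\dots,Y_1$. The Hellinger affinity of the laws of the data under $B_0$ and $B_1$ is at least $a=\prod_{t\ge1}(1-z_t^{-2}/2)>0$. Their total variation distance is therefore at most $\sqrt{1-a^2}<1$ for all $T$. Consistency at both functions would force it to tend to 1. ∎

**Proof of Theorem 3.** By Lemma 1 and (7), for $x\in\Theta$,

$$|\nabla\tilde B(x)|\le\frac\varepsilon{2\rho},\qquad\langle\nabla\tilde B(x),x-\theta_*\rangle\ge\tfrac12\mu(|x-\theta_*|-\varepsilon)-\frac\varepsilon2.\tag{A.6}$$

The set $\Theta_*=\theta_*+\frac\rho{2R}(\Theta-\theta_*)\subset\Theta$ contains $\theta_*$ and lies within distance $\rho$ of it. It also contains a ball of radius $\rho/(2R)$. By (A.6),

$$\langle\nabla\tilde B(x),x-x'\rangle\ge-\varepsilon\qquad(x\in\Theta,\ x'\in\Theta_*).\tag{A.7}$$

*Accuracy of a series.* In step 2, put $f(v)=\tilde B(z+Dv)$. For $u$ with density $p$, define

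$$d(y)=\mathrm E_u\nabla f(y+\tau u),\qquad c(y)=\mathrm E_u\langle\nabla f(y+\tau u),y+\tau u\rangle.$$

Writing $x=z+D(y+\tau u)\in\Theta$, we have for every $v$

$$c(y)-\langle d(y),v\rangle=\mathrm E_u\langle\nabla\tilde B(x),x-(z+Dv)\rangle.\tag{A.8}$$

Integration by parts, using $\operatorname{div}(u(1-|u|^2))=n-(n+2)|u|^2$, gives $(d,c)=\mathrm E_w[f(y+\tau w)\Phi(w)]$. Also, $\mathrm E\Phi(w)=0$ and $|\Phi|\le(n+2)(9n+1)\le30n^2$. Thus, given the past, the probes, and $\xi_t$, the vector $Y_t\Phi(w_t)$ has mean $(d,c)$ and norm at most $30n^2(1+|\xi_t|)$.

Fix a series and a coordinate. Let $Z_N$ be the sum of its first $N$ deviations from this mean. By Hoeffding's lemma,

$$\exp\Big\{\lambda Z_N-450n^4\lambda^2\sum(1+|\xi_t|)^2\Big\},$$

stopped at the end of the series, is a supermartingale for every real $\lambda$.

Use $1+|\xi_t|\le2+|Y_t|$, rule (9), and Markov's inequality with $\lambda=\pm2\sqrt{n+1}\,\Lambda_N/(N\eta)$. The probability that the series ends at length $N$ with $|Z_N|>N\eta/\sqrt{n+1}$ is at most $2e^{-\Lambda_N}$. There are at most $II_02^{J+1}$ series. Summing over series, coordinates, and $N$, we find that with probability at least $1-\alpha/2$ every completed series satisfies

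$$|(\hat d,\hat c)-(d,c)|\le\eta.\tag{A.9}$$

*The cuts preserve $\Theta_*$.* Assume (A.9), and suppose that the current ellipsoid contains $\Theta_*$. Let $z+Dv\in\Theta_*$, so that $|v|\le1$. By (A.7)–(A.9) and $\eta\ge\varepsilon$, we have $\langle\hat d,v\rangle\le\hat c+3\eta$. If $|\hat d|/(2n)-\hat c\ge4\eta$, then

$$\langle\hat d,v\rangle\le|\hat d|/(2n)-\eta.$$

In particular, $\hat d\ne0$ automatically, and $\langle\nu,v\rangle\le1/(2n)$. The last inequality also holds for a cut from step 1. Hence (10) contains $\Theta_*$.

Put $\beta=1/(3n)$ and complete the square in (10). The squared ratio of the new volume to the old one is at most

$$\frac{(1+\beta/(2n)+\beta^2/4)^n}{1+\beta}\le\exp\Big(-\frac\beta2+\frac{n\beta^2}4+\frac{\beta^2}2\Big)\le e^{-1/(12n)}.$$

After $I$ cuts the volume would be less than that of a ball of radius $\rho/(2R)$. So, under (A.9), the algorithm can stop only in step 2.

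*A distant center produces a cut.* Consider step 2 when $\theta_*=z+Dv_*$ with $|v_*|\le1$ and $\mu(|z-\theta_*|-\varepsilon)>250n\varepsilon$. Expectations in this part are over one random probe $y$, with the ellipsoid fixed. Since $y$ and $\tau u$ are independent and identically distributed,

$$\mathrm Ec(y)=2\,\mathrm E\langle d(y),y\rangle\le2\tau\,\mathrm E|d(y)|.$$

The point $x$ in (A.8) is symmetrically distributed about $z$. Hence $|x-\theta_*|\ge|z-\theta_*|$ with probability at least $1/2$. By (A.6) and (A.8),

$$(1+2\tau)\,\mathrm E|d|\ge\mathrm E(c-\langle d,v_*\rangle)\ge\frac{250n\varepsilon}4-\frac\varepsilon2\ge62n\varepsilon.$$

Put $\psi=|d|/(2n)-c=4\tau|d|-c$. Then

$$\mathrm E\psi\ge2\tau\,\mathrm E|d|\ge\frac{62n\varepsilon}{4n+1}\ge12\varepsilon.$$

Since $\psi\le60n^2\le12\cdot2^J\varepsilon$, we have pointwise

$$\psi\le6\varepsilon+6\varepsilon\sum_{j=0}^J2^j\,\mathbf 1\{\psi\ge6\cdot2^j\varepsilon\}.$$

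It follows that $\sum_j2^j\,\mathrm P(\psi\ge6\cdot2^j\varepsilon)\ge1$. The probability that no probe of the round satisfies $\psi\ge6\eta$ for its own tolerance is therefore at most $e^{-I_0}\le\alpha/(2I)$. Under (A.9), any such probe passes the test of step 2. A union bound over the rounds proves (a).

*The number of measurements.* Split the first $t$ measurements into series, the last possibly unfinished. Let their lengths be $N_i$, their tolerances $\eta_i$, and their sums in (9) $V_i$. If $N_i\ge2$, rule (9) failed at length $N_i-1\ge N_i/2$. If $N_i=1$, use $\eta_i\le10n^2$. In both cases, with $C$ denoting absolute constants,

$$N_i^2\le Cn^5\Lambda_tV_i\eta_i^{-2}.$$

Moreover, $\sum\eta_i^{-2}\le2II_0\varepsilon^{-2}$ and $\sum V_i\le18t\sigma_t^2$. The Cauchy–Schwarz inequality gives

$$t^2=\Big(\sum N_i\Big)^2\le Cn^5\Lambda_t\,II_0\,\varepsilon^{-2}\,t\sigma_t^2.$$

Finally, $I\le Cn^2(M(\varepsilon)+\ell_t)$, and $I_0,\Lambda_t\le C\ell_t$ because $M(\varepsilon)\le1/\varepsilon$. This proves (b). ∎

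**Proof of Theorem 4.** We conceal the second coordinate of $\theta_*$ at the bottom of a valley that must be located one scale at a time. A concealing valley also appears in the noiseless Example 1.5 of [13], and hidden tubes appear in the convex lower bounds discussed in [10].

Put $\kappa=450Lr^2$, $K=\lfloor M(\kappa)/16\rfloor$, and $r_k=100^{-k}r$. By (8), for small $r$ we have $K\ge1$ and $\ln(1/r)\le0.6M(\kappa)$. Then $r_K\ge e^{-M(\kappa)}$, so

$$\omega(r_K)\ge\kappa M(\kappa)\ge8\kappa(K+1).\tag{A.10}$$

*The functions.* Let $\Delta_0=[-r,r]$. For $k<K$, divide $\Delta_k$ into 100 equal intervals and choose $\Delta_{k+1}$ uniformly among them. Let $a$ be the midpoint of $\Delta_K$, and let $\theta_*=(a,\pm r,0,\dots,0)$ with an independent fair sign. Writing $z=x-\theta_*$, define

$$V_k(x)=\min\Big\{\frac{\operatorname{dist}(x^{(1)},\Delta_k)}{100r_k},\,3\Big\}\quad(0\le k\le K),$$

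$$V_{K+1}(x)=\min\Big\{\max\Big(\frac{|z^{(1)}|}{2r_K},\frac{|z|}{3r}\Big),\,1\Big\},$$

$$V=\sum_{k=0}^{K+1}V_k,\qquad B(x)=L|x|^2+\kappa V(x).$$

The function $V$ takes values in $[0,4(K+1)]$ and has Lipschitz constant at most $1/r_K$. By (A.10) and concavity, its contribution to $|B(x)-B(x')|$ at distance $s$ is at most $\frac12\omega(r_K)\min(1,s/r_K)\le\omega(s)/2$. The quadratic term contributes at most $2L\min(s,1)\le\omega(s)/2$. Also, $0\le B\le3/4$. Thus (6) holds.

Each $V_k$ is nondecreasing along rays from $\theta_*$. Write $\partial f(x)=\frac d{d\lambda}f(x_\lambda)|_{\lambda=1}$. For our Lipschitz functions this exists almost everywhere on every ray. Let $|z|<3r$.

- If $2r_k<|z^{(1)}|\le200r_k$ for some $k\le K$, then $\partial V_k=|z^{(1)}|/(100r_k)\ge1/50$.
- If $|z^{(1)}|<2r_K$, then $\partial V_{K+1}\ge|z|/(3r)$.

These cases omit at most one point of each ray in $|z|<3r$. In both, $\kappa\,\partial V\ge3Lr|z|$. Everywhere we have $\partial|x|^2\ge2|z|^2-3r|z|$, because $|\theta_*|\le\sqrt2\,r$. Hence $\partial B\ge L|z|^2$, both for $|z|<3r$ and for $|z|\ge3r$. Integration along rays gives (1).

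*Each scale costs measurements.* Let $\Delta_k'$ be the interval concentric with $\Delta_k$ and four times as long. These intervals are nested, and $V_{k+1}$ equals its cap (3 or 1) whenever $x^{(1)}\notin\Delta_k'$. Say that a measurement *hits* a set if its first coordinate lies in that set. Put $N=\lfloor\sigma^2/(450\kappa^2)\rfloor$, which is positive for small $r$.

Fix $k<K$. Let $B_k$ be obtained from $B$ by replacing $V_{k+1},\dots,V_{K+1}$ with their caps. It depends only on $\Delta_k$, and

$$0\le B_k(x)-B(x)\le3\kappa\sum_{j=0}^{K-k}\mathbf 1\{x^{(1)}\in\Delta_{k+j}'\}.$$

For a fixed $x$, we have $\mathrm P(x^{(1)}\in\Delta_{k+j}'\mid\Delta_k)\le5\cdot100^{-j}$. The events are nested and $1+5\sum_{j\ge1}(2j+1)100^{-j}<2$. Therefore

$$\mathrm E\big[(B_k(x)-B(x))^2\mid\Delta_k\big]\le18\kappa^2\,\mathbf 1\{x^{(1)}\in\Delta_k'\}.\tag{A.11}$$

Interrupt the algorithm at its $N$-th hit of $\Delta_k'$, if there is one. Let $\mathrm P$ and $\mathrm P_k$ be the joint laws of the intervals, the sign, the algorithm's random numbers, and the data up to interruption, when $B$ and $B_k$ respectively are measured.

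Under $\mathrm P_k$, given $\Delta_k$, the data are independent of the deeper intervals and of the sign. The chain rule for relative entropy and (A.11) give

$$\mathrm{KL}(\mathrm P_k\|\mathrm P)=\frac1{2\sigma^2}\,\mathrm E_k\sum_t(B_k(x_t)-B(x_t))^2\le\frac{9\kappa^2N}{\sigma^2}\le\frac1{50}.$$

By Pinsker's inequality, the total variation distance is at most $1/10$.

Let $\mathcal E_k$ be the event that at least one of the following occurs:

- the algorithm is not interrupted, and the sign of $\hat\theta^{(2)}$ is correct;
- more than $N/2$ of the measurements up to interruption hit $\Delta_{k+1}'$.

Under $\mathrm P_k$ the first has probability at most $1/2$. The expected number of hits in the second is at most $N/20$, so it has probability at most $1/10$. Hence $\mathrm P(\mathcal E_k)\le7/10$.

If the full run gives the correct sign and $\mathcal E_k$ does not occur, then at least $N/2$ measurements hit $\Delta_k'\setminus\Delta_{k+1}'$. An error less than $r$ implies the correct sign, so this has probability at least $4/5-7/10=1/10$.

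The sets $\Delta_k'\setminus\Delta_{k+1}'$, $0\le k<K$, are disjoint. Adding the expected numbers of hits gives $T\ge KN/20$. By (8), $M(\kappa)\ge M(Lr^2)/450$, and the theorem follows. ∎

## LITERATURE CITED

1. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," *Autom. Remote Control*, **53**, No. 2, 232–237 (1992).
2. B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, **26**, No. 2, 126–133 (1990).
3. O. N. Granichin, "Optimal convergence rate of the randomized algorithms of stochastic approximation in arbitrary noise," *Autom. Remote Control*, **64**, No. 2, 252–262 (2003).
4. A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, "Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm," *J. Mach. Learn. Res.*, **25**, No. 370, 1–50 (2024).
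5. H. Zhang et al., "Sharp minimax rates for highly smooth strongly convex zeroth-order optimization," arXiv:2610.00276 (2026).
6. T. Loginov et al., "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517 (2026).
7. C. K. Lauand and S. Meyn, "Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing," arXiv:2612.16645 (2026).
8. R. L. Karandikar and M. Vidyasagar, "Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications," *J. Optim. Theory Appl.* (2024).
9. A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, **23**, No. 1, 213–240 (2013).
10. M. Obozov, D. Dvinskikh, and A. Gasnikov, "Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body," arXiv:2612.49284.
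11. Yu. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, "The minimization of semicontinuous functions: mollifier subgradients," *SIAM J. Control Optim.*, **33**, No. 1, 149–167 (1995).
12. R. Combes and A. Proutiere, "Unimodal bandits without smoothness," arXiv:1406.7447 (2014).
13. J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," *Proc. 57th IEEE FOCS* (2016); arXiv:1511.04466.
14. B. T. Polyak and Ya. Z. Tsypkin, "Robust identification," *Automatica*, **16**, No. 1, 53–63 (1980).
15. N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge Univ. Press (2006).
16. L. A. Shepp, "Distinguishing a sequence of random variables from a translate of itself," *Ann. Math. Statist.*, **36**, 1107–1112 (1965).
17. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).
18. O. Goldreich, *Introduction to Property Testing*, Cambridge Univ. Press (2017).
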